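# What Leave-One-Out Variance Estimation Corrects in Covariate Adjustment with Rare Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee et al. (2026) recommend a leave-one-out influence function (IF-LOO) variance estimator for logistic standardization in trials with rare events. It attaches out-of-sample residuals to an in-sample point estimate, and we ask how much of the overfitting error this removes. We answer for Gaussian covariates, letting their number grow with the sample size and then letting the event rate tend to zero. With $k$ covariates per event, IF-LOO recovers the fraction $(1-e^{-k})/k$ of the variance missed by the plug-in estimator, however prognostic the covariates are. The rest corresponds to an exaggeration of the treatment effect by standardization itself. Near separation, this exaggeration converges to an explicit factor determined by the gamma function. IF-LOO then overestimates the variance by an unbounded factor. We locate the sharp threshold at which this begins, and show that the plug-in estimator is still correct there.

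## 1 Introduction

Standardization estimates a marginal risk difference by averaging the predictions of a logistic working model under each treatment. With a fixed number of covariates it is consistent and asymptotically normal (Rosenblum and van der Laan, 2010). When events are few, however, the usual plug-in variance estimate is too small. Lee et al. (2026) attribute this to overfitting and evaluate each participant's influence function with a model fitted to the other participants. Their IF-LOO estimator performs much better in simulations.

Their consistency theorem does not explain the improvement, because the plug-in estimator is consistent under the same conditions. It is also unclear why out-of-sample residuals should measure the variability of an estimate that is still computed in sample. We therefore ask which part of the overfitting error IF-LOO removes, and what the remaining part is.

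For linear working models there is an encouraging precedent: Bouhadra and Dagdoug (2026) show that a leave-one-out variance estimator for the survey regression estimator is asymptotically unbiased with proportionally many Gaussian covariates. For logistic models, Zhang, Liu and Chu (2025) derive the bias of standardization in fixed dimension and find that its leading term vanishes under correct specification. Zhao et al. (2026) prove asymptotic normality of a jackknifed point estimator with $o(n^{2/3})$ covariates. Alene, Van Lancker and Vansteelandt (2026) study overfitting and its remedies with proportionally many covariates. To our knowledge, none of these determines the error of IF-LOO.

Our starting point is the high-dimensional logistic theory of Sur and Candès (2019) and Candès and Sur (2020). Its equations with an intercept were conjectured by Zhao, Sur and Candès (2022) and proved for a penalized fit by Sterzinger (2026). Rare events are studied in fixed dimension by Owen (2007), and for high-dimensional classification by Lyu, Zhou and Zhong (2025). Our main contribution is to solve the high-dimensional equations as the event rate vanishes, including in the critical window below separation, and to deduce the behavior of standardization and IF-LOO.

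Section 2 sets up the problem and states the results. Section 3 evaluates the formulas, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 Methods

We observe $n$ independent copies of $(\mathbf X,A,Y)$. The covariates $\mathbf X\in\mathbb R^p$ are Gaussian with any nonsingular covariance. The treatment $A\sim\text{Bernoulli}(\pi)$ is independent of $\mathbf X$, and we put $\omega=\pi(1-\pi)$. With $\mu=\operatorname{expit}$, the outcome follows

$$P(Y=1\mid A,\mathbf X)=\mu\{b_0+\gamma V+\delta(A-\pi)/\sqrt n\},\tag{1}$$

where $V$ is a standardized linear combination of the covariates and $\gamma\ge0$ measures their prognostic strength. The average treatment effect $\theta_n$ is $O(n^{-1/2})$, the scale on which power is nontrivial. Write

$$f=\mu(b_0+\gamma V),\qquad \varepsilon=Ef,\qquad \kappa=\lim p/n,\qquad k=\kappa/\varepsilon .$$

Thus $\varepsilon$ is the event rate and $k$ is the number of covariates per event.

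### 2.1 Standardized Estimator and Its Variance Estimators

Let $\hat m(a,x)$ be the maximum likelihood logistic regression of $Y$ on an intercept, $A$ and $\mathbf X$. The standardized estimator is

$$\hat\theta=\frac1n\sum_i\{\hat m(1,\mathbf X_i)-\hat m(0,\mathbf X_i)\}.$$

With $\hat m_{-i}$ the fit that omits participant $i$, the IF-LOO estimator of the variance of $\sqrt n\,\hat\theta$ is

$$\widehat{\mathbb V}_{\rm LOO}=\frac1n\sum_i\Big[\frac{A_i-\pi}{\omega}\{Y_i-\hat m_{-i}(A_i,\mathbf X_i)\}+\hat m_{-i}(1,\mathbf X_i)-\hat m_{-i}(0,\mathbf X_i)-\hat\theta\Big]^2 .$$

The plug-in estimator $\widehat{\mathbb V}_{\rm plug}$ uses $\hat m$ in place of each $\hat m_{-i}$. We write $\hat\theta_{\rm un}$ for the unadjusted difference in proportions.

### 2.2 Limits with Many Covariates

Below, $V$ and $Z$ are independent standard normal variables and $Y\mid V,Z\sim\text{Bernoulli}(f)$. The separation threshold of Candès and Sur (2020) is

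$$\kappa^*=\min_{t_0,t_1}E\{Z-(2Y-1)(t_0+t_1V)\}_+^2 .$$

Given $(b,\zeta,\sigma,q)$ with $\sigma,q>0$, define

$$S=b+\zeta V+\sigma Z,\qquad \eta=S+qr,\qquad r=Y-\mu(\eta),\qquad w=\mu'(\eta),\qquad h=\frac{qw}{1+qw}.$$

The implicit equation for $\eta$ has a unique solution. These variables represent a participant's leave-one-out logit, fitted logit, residual, weight and leverage. The parameters are determined by the Sur–Candès equations

$$Er=0,\qquad E(rV)=0,\qquad Eh=\kappa,\qquad \sigma^2\kappa=q^2Er^2.\tag{2}$$

At their solution, set

$$\alpha=1-\frac{E(wh)}{Ew}=\frac{\kappa}{qEw},\qquad B=\frac{E\{r(Y-f)\}}{\alpha E\{f(1-f)\}},$$

$$\mathbb V_{\rm plug}=Er^2,\qquad \mathbb V_{\rm LOO}=E\{Y-\mu(S)\}^2,\qquad \mathbb V_{\rm true}=Er^2/\alpha^2 .$$

**Theorem 1.** *Under Conditions 1–2 in Appendix A, (2) has a unique solution. As $n\to\infty$, the full fit and all leave-one-out fits exist with probability tending to one, and*

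$$\omega\widehat{\mathbb V}_{\rm plug}\xrightarrow{p}\mathbb V_{\rm plug},\qquad \omega\widehat{\mathbb V}_{\rm LOO}\xrightarrow{p}\mathbb V_{\rm LOO},\qquad \sqrt{n\omega}\,(\hat\theta-B\theta_n)\xrightarrow{d}N(0,\mathbb V_{\rm true}).$$

*Moreover, $\sqrt{n\omega}\,(\hat\theta-B\theta_n,\ \hat\theta_{\rm un}-\theta_n)$ has a centered normal limit with the covariance matrix of $(r/\alpha,\ Y)$.*

Overfitting can therefore distort both the variance estimate and, through the factor $B$, the treatment effect.

### 2.3 Main Result: The Share of the Error That IF-LOO Removes

**Theorem 2.** *Fix $\gamma\ge0$ and $k>0$, let $\varepsilon\to0$, and put $g=\varepsilon e^{\gamma^2}$. Up to errors $o(\varepsilon)$,*

$$\frac{\mathbb V_{\rm plug}}\varepsilon=1-ge^k,\qquad \frac{\mathbb V_{\rm LOO}}\varepsilon=1+g(e^k-2),\qquad \frac{\mathbb V_{\rm true}}\varepsilon=1+g(2k-1)e^k,$$

*and $B=1+g\{1+(k-1)e^k\}$. Consequently,*

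$$\frac{\mathbb V_{\rm LOO}-\mathbb V_{\rm plug}}{\mathbb V_{\rm true}-\mathbb V_{\rm plug}}\to\frac{1-e^{-k}}k,\qquad \frac{\mathbb V_{\rm true}}{B^2\,\mathbb V_{\rm LOO}}=1+o(\varepsilon).\tag{3}$$

Since $1+(k-1)e^k>0$, standardization exaggerates the effect even though the working model is correct. The second relation in (3) identifies what IF-LOO estimates. To this order, it is the variance of the debiased estimator $\hat\theta/B$.

### 2.4 Main Result: The Approach to Separation

The errors in Theorem 2 vanish with the event rate. They reach order one close to separation. Put

$$L=\log(1/\varepsilon),\qquad k^*=\kappa^*/\varepsilon,\qquad \Delta=k^*-k.$$

Thus $\Delta$ is the number of further covariates per event that would separate the data. Lemma B.1 shows that $k^*\sim2L$. With $\psi=\Gamma'/\Gamma$, define

$$D(x)=-2\{\log\Gamma(1-x)+x\,\psi(1-x)\},\qquad 0\le x<1,$$

and $D(1)=\infty$. Since $D'(x)=2x\psi'(1-x)$, this function increases from $0$ to $\infty$.

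**Theorem 3.** *Fix $\gamma\ge0$. Let $\varepsilon\to0$ with $k$ bounded away from zero and $\Delta\to\Delta_\infty\in(0,\infty]$. Let $\alpha_\infty\in(0,1]$ solve $D(\alpha_\infty)=\Delta_\infty$.*

*(a) We have $B\to1/\alpha_\infty$, $\ \mathbb V_{\rm plug}/\varepsilon\to1$ and $\mathbb V_{\rm true}/\varepsilon\to1/\alpha_\infty^2$. The limiting correlation of $\hat\theta$ and $\hat\theta_{\rm un}$ tends to one.*

*(b) If $\Delta_\infty<\infty$, then $\mathbb V_{\rm LOO}/\mathbb V_{\rm true}=L^{1-\alpha_\infty+o(1)}\to\infty$.*

*(c) With $\Delta_c=2\log L/\log\log L$,*

$$\frac{\mathbb V_{\rm LOO}}{\mathbb V_{\rm true}}\to\begin{cases}1&\text{if }\liminf\Delta/\Delta_c>1,\\ \infty&\text{if }\limsup\Delta/\Delta_c<1.\end{cases}$$

By (a), standardization returns in the limit the unadjusted estimate multiplied by $1/\alpha_\infty$. The factor depends on $\gamma$ only through the distance to separation. As covariates are added, the analysis passes through three regimes.

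| Distance to separation | Point estimate | Plug-in variance | IF-LOO variance |
|---|---|---|---|
| $\Delta\gg\Delta_c$ | correctly centered | correct | correct |
| $1\ll\Delta\ll\Delta_c$ | correctly centered | correct | too large by a diverging factor |
| $\Delta\to\Delta_\infty<\infty$ | multiplied by $1/\alpha_\infty$ | $\alpha_\infty^2$ times the truth | too large by a diverging factor |

We always have $\mathbb V_{\rm LOO}\ge\mathbb V_{\rm plug}$, because $|Y-\mu(S)|\ge|r|$. Hence the IF-LOO Wald test has limiting type-I error at most nominal throughout the range of Theorem 3. In the last two regimes, however, its power tends to zero at every alternative where the power of the unadjusted test stays away from one.

## 3 Numerical Illustration

The tables evaluate the limiting formulas. They are not simulations.

**Table 1.** Share of the missing variance recovered by IF-LOO (Theorem 2).

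| Events per covariate, $1/k$ | 10 | 5 | 2 | 1 | 0.5 | 0.2 |
|---|---|---|---|---|---|---|
| Share recovered | 0.95 | 0.91 | 0.79 | 0.63 | 0.43 | 0.20 |

**Table 2.** The critical window (Theorem 3), at nominal level 5%.

| $\Delta_\infty$ | 14.3 | 3.77 | 0.82 | 0.14 |
|---|---|---|---|---|
| Exaggeration, $1/\alpha_\infty$ | 1.11 | 1.33 | 2 | 4 |
| Plug-in type-I error | 7.8% | 14.2% | 32.7% | 62.4% |
| IF-LOO type-I error | 0 | 0 | 0 | 0 |

The rare-event null scenario of Lee et al. has six covariates and 6.25 expected events, for which (3) gives $0.64$. They report estimated standard errors of $0.0171$ (plug-in) and $0.0198$ (IF-LOO), against an empirical value of $0.0207$. Squaring these gives a share of $0.73$. The comparison is only indicative, since their trial is small and its covariates are not Gaussian.

## 4 Discussion

Theorem 2 supports IF-LOO when there are several events per covariate. It also gives a comparison with the finite-sample corrections that Lee et al. suggest investigating. Multiplying the plug-in estimator by $(n-1)/(n-p-1)$, as in Tsiatis et al. (2008), recovers only the share $e^{-k-\gamma^2}/2$. This is always less than half of what IF-LOO recovers.

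The same theorem limits the value of adjustment. The unadjusted variance is $\varepsilon(1-\varepsilon)$, and

$$\mathbb V_{\rm true}-\varepsilon(1-\varepsilon)=\varepsilon^2\{1+(2k-1)e^{k+\gamma^2}\}+o(\varepsilon^2).$$

With two or fewer events per covariate, adjustment therefore increases the variance for sufficiently rare outcomes, at every fixed prognostic strength.

The mechanism behind Theorem 3 resembles freezing in the random energy model (Derrida, 1981). Near separation, the fitted risk among non-events concentrates on the extreme participants. Their high leverage inflates the treatment coefficient. When one of them is left out, its predicted risk can be close to one, and these false positives dominate IF-LOO.

Our results assume Gaussian covariates, a correct working model and local treatment effects. The limits are iterated, with $n\to\infty$ first. The scales in Theorem 3 are logarithmic, so it should not be read as a numerical approximation at ordinary event rates. We make no claim about the endpoint $\Delta\to0$ or about a bounded number of events.

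## Appendix A: Proof of Theorem 1

We use the leave-one-out method of El Karoui et al. (2013) and Sur and Candès (2019). The uniqueness argument is of the kind used by Bellec and Koriyama (2023). Positive constants $c,C$ may change from line to line.

### A.1 Conditions

1. The covariates are nondegenerate Gaussian, $A$ is independent of them with $0<\pi<1$, and (1) holds with $b_0,\gamma,\delta$ fixed.
2. $p/n\to\kappa\in(0,\kappa^*)$.

### A.2 Preliminaries

Take $\delta=0$ until the last step. By affine invariance we may assume $\mathbf X=(V,\tilde x)\sim N(0,I_p)$. We treat the regressions without and with treatment together, writing $x=(v,\tilde x)$ with $v=(1,V)$ or $v=(1,V,A-\pi)$. Let $\mathbf D$ be the design matrix and $y=2Y-1$. By Jensen's inequality, $\kappa^*=\min_tE(Z-y\,t^\top v)_+^2$ in both cases.

We use Gordon's inequality in the following form (Thrampoulidis et al., 2015, Theorem 3). Let $\mathbf G,\mathbf z,\mathbf z'$ have independent standard normal entries, let $u,\nu$ range over compact sets, and let $F$ be continuous. Then for every real $x$,

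$$P\Big[\min_u\max_\nu\{\nu^\top\mathbf Gu+F(u,\nu)\}<x\Big]\le2P\Big[\min_u\max_\nu\{\|u\|\nu^\top\mathbf z+\|\nu\|u^\top\mathbf z'+F(u,\nu)\}\le x\Big].$$

**Lemma A.1.** *For large $n$, with probability at least $1-e^{-cn}$, we have $\|\mathbf D\|\le C\sqrt n$, the estimate $\hat\beta$ exists with $\|\hat\beta\|\le C$, and the Hessian of the negative log-likelihood is at least $cnI$ within distance one of $\hat\beta$. The constants are locally uniform in $\kappa$.*

*Proof.* The bound on $\|\mathbf D\|$ is standard. The continuous function

$$\{E(sZ-y\,t^\top v)_+^2\}^{1/2}-s\sqrt\kappa$$

is positive on the compact set $\{\|t\|^2+s^2=1,\ s\ge0\}$. For $s>0$ this follows from $\kappa<\kappa^*$, and for $s=0$ from $0<f<1$.

Fix $(t,s)$ and a set $I$ of at least $(1-\delta_0)n$ indices. Condition on the $(v_i,Y_i)$ and apply Gordon's inequality with $\|u\|=s$ and $\nu\ge0$, $\|\nu\|\le1$. The quantity on the left is $\min_{\|u\|=s}\|(-y_ix_i^\top(t,u))_+\|_{\ell^2(I)}$. The one on the right is at least $\|(sz_i-y_it^\top v_i)_+\|_{\ell^2(I)}-s\|\mathbf z'\|$. By Bernstein's inequality, the latter exceeds $c\sqrt n$ except with probability $e^{-cn}$, where $c$ does not depend on small $\delta_0$.

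Choose $\delta_0$ small enough for a union bound over $I$. Using a finite net of $(t,s)$ and the bound on $\|\mathbf D\|$, we obtain

$$\sum_{i\in I}(-y_ix_i^\top\beta)_+^2\ge cn\|\beta\|^2\quad\text{for all }\beta\text{ and all }|I|\ge(1-\delta_0)n.\tag{A1}$$

If the negative log-likelihood at $\beta$ is at most its value $n\log2$ at zero, then at most $\delta_0n$ of the terms $(-y_ix_i^\top\beta)_+$ exceed $\log2/\delta_0$. Discarding them, (A1) gives $\|\beta\|\le C$. Similarly, for bounded $\beta$ all but $\delta_0n$ of the logits $x_i^\top\beta$ are bounded. Their weights are bounded below, and (A1) bounds the Hessian. ∎

By convexity, on this event any $\beta$ whose score has norm $o(n)$ satisfies

$$\|\beta-\hat\beta\|\le C\|\text{score}(\beta)\|/n.\tag{A2}$$

By a union bound, the lemma holds simultaneously for all samples with at most two observations deleted. Write $\hat\eta_i,\hat r_i,\hat w_i,\hat h_i$ for the fitted logits, residuals, weights and leverages. Let $H$ be the Hessian at $\hat\beta$, and put $\hat q=\operatorname{tr}H^{-1}\in[c,C]$. Let $\beta_i,H_i$ be the estimate and Hessian without observation $i$, and put $S_i=x_i^\top\beta_i$.

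**Lemma A.2.** *Uniformly in $i$,*

$$\|\hat\beta-\beta_i\|=O_p(n^{-1/2}),\qquad \hat\eta_i=S_i+\hat q\hat r_i+o_p(1),\qquad \hat h_i=\frac{\hat q\hat w_i}{1+\hat q\hat w_i}+o_p(1).$$

*Proof.* The vector $x_i$ is sub-Gaussian and independent of the other observations. Hence $\max_{i\ne j}|x_j^\top H_i^{-1}x_i|=O_p(\sqrt{\log n/n})$. Also $q_i:=x_i^\top H_i^{-1}x_i=\operatorname{tr}H_i^{-1}+o_p(1)$ uniformly, by concentration of Gaussian quadratic forms.

Let $r_i$ solve $r_i=Y_i-\mu(S_i+q_ir_i)$, and consider $\beta_i+H_i^{-1}x_ir_i$. The linear terms in its full-sample score cancel, leaving $-\sum_{j\ne i}x_jd_j$ with $|d_j|\le(x_j^\top H_i^{-1}x_i)^2$. This has norm $O_p(\log n)$, so (A2) gives

$$\|\hat\beta-\beta_i-H_i^{-1}x_ir_i\|=O_p(\log n/n).$$

This proves the first claim, and the second with $q_i$ in place of $\hat q$. It also shows that deletion changes every other logit by $o_p(1)$, so $\|H-\hat w_ix_ix_i^\top-H_i\|=o_p(n)$. Therefore $q_i=\hat q+o_p(1)$, and the Sherman–Morrison formula gives the third claim. ∎

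**Lemma A.3.** *System (2) has a unique solution, which is continuous in $\kappa$. For either choice of $v$, empirical averages of continuous functions of $(Y_i,v_i,S_i,\hat\eta_i,\hat h_i)$ with at most linear growth converge in probability to the corresponding expectations for $(Y,v,S,\eta,h)$. The treatment coefficient tends to zero in probability.*

*Proof.* For bounded Lipschitz $F$, let $\Psi(\beta)=EF(Y,v,x^\top\beta)$ and $\xi_i=F(Y_i,v_i,S_i)-\Psi(\beta_i)$. In $\xi_i$ and $\xi_j$, replace $\beta_i$ and $\beta_j$ by the fit omitting both observations. By Lemma A.2 and independence, this changes each by $o(1)$ in $L^2$. The replacements are conditionally independent and centered, so $n^{-1}\sum_i\xi_i=o_p(1)$.

Write $\hat\beta=(\hat t,\hat u)$ and $\hat\sigma=\|\hat u\|$. Empirical averages are thus within $o_p(1)$ of expectations computed from $S=t^\top v+\sigma Z$ at $(t,\sigma,q)=(\hat t,\hat\sigma,\hat q)$. Lemma A.2 and a finite net in $q$ extend this to functions of $\hat\eta_i$ and $\hat h_i$. Bounded empirical second moments extend it to continuous functions of linear growth.

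The exact identities $\sum\hat r_iv_i=0$, $\sum\hat r_i\hat\eta_i=0$ and $\sum\hat h_i=\dim x$ now show that $(\hat t,\hat\sigma,\hat q)$ solves

$$E(rv)=0,\qquad E(r\eta)=0,\qquad Eh=\kappa\tag{A3}$$

up to $o_p(1)$. These parameters lie in a fixed compact set, so (A3) has a solution there. Gaussian integration by parts gives $E(rZ)=-\sigma Eh/q$. Given the other two equations, $E(r\eta)=0$ is therefore equivalent to $\sigma^2\kappa=q^2Er^2$, which forces $\sigma>0$. For $v=(1,V)$, (A3) is thus (2).

For uniqueness, let $\eta$ and $\eta'$ come from two solutions. Since $q'\|r'\|_2=\sigma'\sqrt\kappa$ and $\|r\|_2=\sigma\sqrt\kappa/q$, the Cauchy–Schwarz inequality gives

$$E(r\eta')=-\sigma'\sigma\kappa/q+q'E(rr')\le0 .$$

Likewise $E(r'\eta)\le0$, so $E\{(r-r')(\eta-\eta')\}\ge0$. As $r$ is strictly decreasing in $\eta$, this forces $\eta=\eta'$. Then $(t-t')^\top v+(\sigma-\sigma')Z=(q'-q)r$ is bounded. Hence $\sigma=\sigma'$, and in turn $q=q'$ and $t=t'$.

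Uniqueness and compactness give convergence of $(\hat t,\hat\sigma,\hat q)$ and continuity in $\kappa$. Finally, the solution of (2) with a zero treatment coefficient solves (A3) for the larger $v$. ∎

### A.3 Proof

**The variance estimators.** By Lemmas A.2 and A.3, $\hat\theta$ and all the fitted treatment coefficients are uniformly $o_p(1)$. The estimated influence values are therefore $(A_i-\pi)\hat r_i/\omega+o_p(1)$ for the plug-in estimator and $(A_i-\pi)\{Y_i-\mu(S_i)\}/\omega+o_p(1)$ for IF-LOO. Lemma A.3 gives both limits.

**The point estimate.** Now let $\mathbf D,H,\hat r$ and $W=\operatorname{diag}(\hat w_i)$ refer to the fit without treatment. They are independent of $\tilde A=(A_i-\pi)_i$. Put

$$e=(I-\mathbf DH^{-1}\mathbf D^\top W)\tilde A,\qquad t_A=\frac{\tilde A^\top\hat r}{e^\top We}.$$

The denominator is $\tilde A^\top M\tilde A$, where $M=W-W\mathbf DH^{-1}\mathbf D^\top W$ satisfies $0\preceq M\preceq I$. It equals

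$$\omega\sum_i\hat w_i(1-\hat h_i)+O_p(\sqrt n)=n\omega\{\alpha Ew+o_p(1)\}.$$

Thus $t_A=O_p(n^{-1/2})$. The matrix defining $e$ has bounded norm, so $\|e\|=O_p(\sqrt n)$ and, by Hoeffding's inequality, $\|e\|_\infty=O_p(\sqrt{\log n})$.

In the model with treatment, the linear terms of the score cancel at the logits $\hat\eta+t_Ae$. The remainder has norm at most $C\sqrt n\,t_A^2\|e\|_\infty\|e\|=O_p(\sqrt{\log n})$. By (A2), the treatment coefficient is $t_A+o_p(n^{-1/2})$. Since $\hat\theta$ is this coefficient times $Ew+o_p(1)$,

$$\sqrt{n\omega}\,\hat\theta=\frac1{\alpha\sqrt{n\omega}}\sum_i\tilde A_i\hat r_i+o_p(1).$$

**Combining the terms.** The unadjusted estimator has the same expansion with $Y_i-\varepsilon$ in place of $\hat r_i/\alpha$. The log-likelihood ratio of (1) against $\delta=0$ is

$$\frac\delta{\sqrt n}\sum_i\tilde A_i(Y_i-f_i)-\tfrac12\delta^2\omega E\{f(1-f)\}+o_p(1).$$

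Given the covariates and outcomes, these three sums have independent bounded terms, and their covariances converge by Lemma A.3. They are therefore jointly asymptotically normal. Since $\sqrt n\,\theta_n\to\delta E\{f(1-f)\}$, Le Cam's third lemma gives the stated centering. Contiguity transfers the other conclusions to every $\delta$. ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 Conditions

Throughout, $\gamma$ is fixed, $\varepsilon\to0$, and $k_0\le k<k^*$ for a fixed $k_0>0$. We pass to subsequences freely, and constants do not depend on $\varepsilon$. Let $\phi$ be the standard normal density. A subscript $1$ on $P$, $E$ or $\operatorname{Var}$ denotes conditioning on $Y=1$.

We have $f\le C\varepsilon e^{\gamma V}$ and $f/\varepsilon\to e^{\gamma V-\gamma^2/2}$. Under $P_1$, $V$ therefore converges to $N(\gamma,1)$ with all moments, and $Z$ remains an independent standard normal variable.

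### B.2 Preliminaries

The leading term in the next lemma is familiar from the geometry of Gaussian polytopes (Donoho and Tanner, 2009). We need the constant term.

**Lemma B.1.** *With $\Lambda=2L-3\log(2L)-\log(2\pi)$, we have $k^*=\Lambda-\gamma^2+3+o(1)$.* (Here $\pi=3.14\ldots$; the allocation probability plays no role in this appendix.)

*Proof.* Put $G_\pm=(sV\pm Z)/\sqrt{1+s^2}$. Reparametrizing the definition of $\kappa^*$ gives

$$k^*=\min_{s,z}\,(1+s^2)\big[E_1(z-G_-)_+^2+\varepsilon^{-1}E\{(1-f)(G_+-z)_+^2\}\big].$$

The choice $s=0$, $z=\sqrt{2L}$ gives $2L+O(1)$. At a minimizer, therefore, $P(G_+>z+1)\le C\varepsilon L$, so $z\ge\sqrt{2L}-C$. The first term then forces $s\to0$ and $z\sim\sqrt{2L}$.

For such $(s,z)$, the first term contributes

$$(z\sqrt{1+s^2}-sE_1V)^2+1+o(1)\ge z^2-\gamma^2+1+o(1),$$

with equality at $s=\gamma/z$. The second contributes $(2+o(1))\phi(z)/(\varepsilon z^3)$. Writing $z^2=\Lambda+x$, this is $(2+o(1))e^{-x/2}$. The minimum of $x+2e^{-x/2}$ is $2$. ∎

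In particular, $k\le2L$ eventually. Define

$$\rho=\frac{qr}\sigma,\qquad a=E_1\rho,\qquad \tau^2=\sigma^2+\zeta^2,\qquad G=\frac{\zeta V+\sigma Z}\tau,$$

and define $R,z,\lambda$ by

$$R=S+\log q=\tau(G-z),\qquad \lambda=z/\tau .$$

Since $E\rho=0$, the function $(1-Y)|\rho|/(\varepsilon a)$ is the density of a probability measure $Q$. It weights the non-events by their fitted risks. We also write $Q$ for its expectation. System (2) and Gaussian integration by parts give

$$k=a^2+\operatorname{Var}_1\rho+aQ|\rho|,\tag{B1}$$

$$k=E_1h+aQZ=E_1h+a\sigma Q[\{1-\mu(\eta)\}(1-h)],\tag{B2}$$

$$\zeta\kappa=\gamma qE\{r(Y-f)\}.\tag{B3}$$

Since $E|\rho|=2\varepsilon a$ and $h\le q|r|$, it follows that

$$a\le\sqrt k,\qquad q\ge a\sigma\ge k/2,\qquad \sigma\ge\sqrt k/2,\qquad 0\le\zeta/\sigma\le2\gamma/\sqrt k .$$

Thus $\tau\asymp\sigma$. Given $Y$, $\rho$ is a $(\tau/\sigma)$-Lipschitz function of $(V,Z)$, so every moment of $\rho-a$ is bounded under $P_1$.

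On $\{Y=0\}$ we have $\sigma|\rho|=q\mu(\eta)=u(R)$ and $\eta+\log q=R-u(R)$, where $u(x)\in(0,q)$ solves

$$x=u+\log u-\log(1-u/q).$$

This equation gives

$$\tfrac12\min(x,q)\le u(x)\le\min(e^x,\,1+x_+).$$

Also, $e^{-x}u(x)=e^{-u}(1-u/q)$ is bounded below for $x\le0$ and tends to one as $x\to-\infty$, uniformly in $q\ge k_0/2$. Let $Q'$ be the law of $(V,Z)$ reweighted by $u(R)/Eu(R)$.

**Lemma B.2.** *We have $z\ge\sqrt{2L}-C$ and $a\asymp\sqrt k$, with $a\sim\sqrt k$ if $k\to\infty$. Moreover, $Eu(R)\sim\varepsilon a\sigma$, and $QF=Q'F+O(\varepsilon^{1/3})$ for functions $F(V,Z)$ bounded by a fixed polynomial.*

*Proof.* On $\{Y=0,\ G\ge z+1\}$ we have $|\rho|\ge\min(1,a)/2$. Hence $P(G\ge z+1)\le\varepsilon+2\varepsilon\max(1,a)\le C\varepsilon\sqrt L$, which bounds $z$.

Next, $u(R)/\sigma\le C\{1+(G-z)_+\}$. Splitting at $G=\sqrt{2L}+1$ gives $aQ|\rho|\le Ca+o(1)$. By (B1), $a\sim\sqrt k$ if $k\to\infty$. If $a\to0$, then $E_1\rho^2\to0$, because $\rho$ is nonnegative with bounded moments under $P_1$. This would contradict $k\ge k_0$, so $a\asymp\sqrt k$.

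Under $Q$, the pair $(V,Z)$ is reweighted by $(1-f)u(R)/(\varepsilon a\sigma)$. Where $|V|,|Z|\le L^{2/3}$, we have $f\le\sqrt\varepsilon$. The complement has probability smaller than every power of $\varepsilon$, and $u(R)/(a\sigma)\le C(1+|G|)$. This proves the remaining claims. ∎

Under $Q'$, the variable $R$ has density $N^{-1}u(x)e^{-\lambda x-x^2/(2\tau^2)}$, where $N$ is the normalizing constant. We record that

$$\varepsilon a\sigma\sim\phi(z)N/\tau,\qquad Q'Z=(\sigma/\tau)\,Q'G=(\sigma/\tau)(z+Q'R/\tau).\tag{B4}$$

### B.3 Proof of Theorem 3

Along a subsequence, either $\tau-z$ is bounded above (Case I) or it tends to infinity (Case II).

#### B.3.1 Non-events in Case I

Under $Q'$, $G$ has density proportional to $e^{-R}u(R)\phi(G-\tau)$. The region $G\le z$ shows that the normalizing constant is bounded below. Thus $G$ has a bounded density, and the density of $R$ is at most

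$$Ce^{-x}u(x)\chi(x),\qquad \chi(x)=\tau^{-1}\phi(z-\tau+x/\tau).\tag{B5}$$

The function $\chi$ is bounded. Since $z\to\infty$, it tends to zero uniformly on each half-line $[-K,\infty)$. By dominated convergence, $R\to-\infty$ in $Q'$-probability and $Q'R_+\to0$. The bounded density of $G$ gives $Q'|R|\ge c\tau$, so $QR\le-c\tau$.

Both $h$ and $\mu(\eta)$ therefore tend to zero in $Q$-probability, and (B2) gives

$$k=E_1h+a\sigma\{1+o(1)\},\qquad \sigma\asymp\sqrt k.\tag{B6}$$

The Gibbs variational inequality, applied to multiples of $Z$, gives

$$\tfrac12(QZ)^2\le\mathrm{KL}(Q\,\|\,P)=L-\log(a\sigma)+Q\log u(R)\le L+C-c\sqrt k .$$

By (B2), $k\le1+\sqrt k\,QZ$, so $(QZ)^2\ge k-2$. Hence $k\le2L+C-c\sqrt k$, and Lemma B.1 yields

$$\Delta\ge c\sqrt L.\tag{B7}$$

#### B.3.2 Non-events in Case II

Here $0<\lambda<1$. On $\{G\le z\}$, the $Q'$-density of $G$ is within constant factors of a multiple of $\phi(G-\tau)$. Since $z\le\tau$, this gives $Q'(z-G)_+\le C$ and hence $QZ\ge cz$. By (B2), **Case II forces $k\to\infty$**. Consequently $q\to\infty$, $\tau\sim\sigma$ and $a\sim QZ\sim\sqrt k$.

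Assume until Section B.3.6 that $\lambda\to\lambda_\infty>0$. If $\lambda_\infty<1$, dominated convergence and the substitution $x=u+\log u$ give, up to $o(1)$,

$$\begin{gathered}N=\int_0^\infty(1+u)u^{-\lambda}e^{-\lambda u}\,du=\Gamma(1-\lambda)\lambda^{\lambda-2},\\ Q'u(R)=\frac{2(1-\lambda)}\lambda,\qquad Q'R=\psi(1-\lambda)-\log\lambda-1+\frac2\lambda.\end{gathered}\tag{B8}$$

If $\lambda_\infty=1$, substitute $x=-s/(1-\lambda)$ on the negative half-line and use $(1-\lambda)\tau=\tau-z\to\infty$. This gives

$$N\sim\frac1{1-\lambda},\qquad Q'u(R)\to0,\qquad Q'R\sim-\frac1{1-\lambda}.\tag{B9}$$

In both situations $Q'R=o(\tau)$, so $a\sim z\sim\sqrt k$. Lemmas B.1 and B.2 then give $z^2\sim2L$, and $a\sigma\tau\sim(2L)^{3/2}/\lambda^2$. Taking logarithms in (B4),

$$z^2=\Lambda+2\log(\lambda^2N)+o(1).\tag{B10}$$

#### B.3.3 Events

In both cases we have shown that $\sigma\asymp\sqrt k$, $QR\le C$ and $Q\mu(\eta)\to0$. We claim that

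$$\mu(\eta)\to0\quad\text{in }P_1\text{-probability}.\tag{B11}$$

If $k$ is bounded, this follows from $\eta=\tau(G-z)-\log q+\sigma\rho$ and $z\to\infty$.

If $k\to\infty$, then $\rho/a\to1$ under $P_1$. Since $r=(a\sigma/q)(\rho/a)$, it suffices to show that $a\sigma/q\to1$. Suppose its limit is smaller. Then $\eta\ge-C$ on $\{|\rho-a|\le ca\}$ for a small $c$. The complement has $P_1$-probability $O(a^{-j})$ for every $j$. As $\eta$ is $\tau$-Lipschitz, its negative part has $L^2(P_1)$ norm $O(a)$. Hölder's inequality gives $E_1(\rho\eta)/a\ge-C$. But $E\rho=E(\rho\eta)=0$ by (A3), so

$$\log q+E_1(\rho\eta)/a=Q\{R-u(R)\}\le C.$$

This contradicts $q\to\infty$ and proves (B11).

It follows that $q\sim a\sigma$ and $E(r-Y)^2=E\mu(\eta)^2=o(\varepsilon)$. Since $E\mu(\eta)=\varepsilon$ and $Ef^2=O(\varepsilon^2)$,

$$Ew\sim\mathbb V_{\rm plug}\sim E\{r(Y-f)\}\sim\varepsilon,\qquad \alpha\sim k/q,\qquad B\sim1/\alpha,\qquad \operatorname{corr}(r,Y)\to1.\tag{B12}$$

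In Case I, $E_1h=o(k)$: either $k\to\infty$, or $q$ is bounded and $h\le q\mu(\eta)$. Thus (B6) gives $q\sim k$ and $\alpha\to1$. In Case II, $\alpha\sim a/\sigma\to\lambda_\infty$.

#### B.3.4 The distance to separation in Case II

By (B3) and (B12), $z\zeta/\tau\to\gamma$. Hence (B4) gives

$$QZ=z+o(1),\qquad (QZ)^2=z^2-\gamma^2+2\lambda Q'R+o(1).$$

Also $aQ|\rho|=\lambda Q'u(R)+o(1)$ is bounded. Comparing (B1) with (B2) shows that $a(a-QZ)=O(1)$, so $a=z+o(1)$.

Consider

$$\Xi=\frac{\eta+\log q}\sigma=\rho+Z+\frac{\zeta V-\tau z}{\sigma}.$$

Under $P_1$, it has bounded moments and mean tending to zero. Its positive part tends to zero in probability, by (B11) and $\log q=o(\sigma)$. Therefore $\Xi\to0$ in $L^2(P_1)$, and $\operatorname{Var}_1(\rho+Z)\to0$. Since $E_1(\rho Z)=-E_1h$, this says that $2E_1h-\operatorname{Var}_1\rho\to1$.

Subtracting (B1) from twice (B2) now gives

$$\begin{aligned}k&=2E_1h-\operatorname{Var}_1\rho+(QZ)^2-(a-QZ)^2-aQ|\rho|\\&=1+z^2-\gamma^2+2\lambda Q'R-\lambda Q'u(R)+o(1).\end{aligned}$$

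By Lemma B.1 and (B10),

$$\Delta=2-2\log(\lambda^2N)-2\lambda Q'R+\lambda Q'u(R)+o(1).$$

Inserting (B8) or (B9), we conclude that

$$\Delta\to D(\lambda_\infty)\ \text{ if }\lambda_\infty<1,\qquad \Delta\sim\frac2{1-\lambda}\ \text{ if }\lambda_\infty=1.\tag{B13}$$

#### B.3.5 The IF-LOO limit

On $\{Y=1\}$ we have $S\le\eta$. By (B11),

$$\mathbb V_{\rm LOO}/\varepsilon=1+o(1)+J,\qquad J:=\frac{E\mu(S)^2}\varepsilon\sim q\,Q'\!\left[\frac{\mu(R-\log q)^2}{u(R)}\right].$$

In Case I, (B5) and dominated convergence give

$$J\le C\int\mu(s)^2e^{-s}\chi(s+\log q)\,ds\to0 .$$

In Case II, $q\asymp L$ and $\log q=o(\tau)$, so

$$J\sim\frac{q^{1-\lambda}}N\int\mu(s)^2e^{-\lambda s}\,ds=\frac{q^{1-\lambda}\,\Gamma(2-\lambda)\Gamma(\lambda)}N\asymp(1-\lambda)L^{1-\lambda}.\tag{B14}$$

#### B.3.6 Combining the cases

We first exclude $\lambda\to0$. The solutions at $k=k_0$ belong to Case I, so $\liminf\lambda\ge1$ there. Suppose $\lambda\to0$ at the given values of $k$, and fix $\lambda_0\in(0,1)$. By the continuity in Lemma A.3, there are values $k'\in(k_0,k)$ at which $\lambda=\lambda_0$. These belong to Case II, so $\Delta\le k^*-k'\to D(\lambda_0)$. Letting $\lambda_0\downarrow0$ gives $\Delta\to0$, contrary to assumption.

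In Case I, $\Delta\to\infty$ and $\alpha\to1$. In Case II, $\alpha\to\lambda_\infty$ and $\Delta\to D(\lambda_\infty)$. Thus $\alpha\to\alpha_\infty$ always, and (B12) proves (a). If $\Delta_\infty<\infty$, we are in Case II with $\lambda_\infty<1$, and (B14) proves (b).

For (c), Case I has $\Delta/\Delta_c\to\infty$ by (B7), and $J\to0$. Case II with $\lambda_\infty<1$ is covered by (b). In the remaining case, (B13) and (B14) give

$$\log J=\{2+o(1)\}\frac{\log L}\Delta-\log\Delta+O(1).$$

This tends to $-\infty$ if $\liminf\Delta/\Delta_c>1$ and to $+\infty$ if $\limsup\Delta/\Delta_c<1$. ∎

### B.4 Proof of Theorem 2

A fixed $k$ falls in Case I. Hence $q\to k$, and (2), (B3) and (B12) give $\sigma^2\to k$ and $\zeta\to\gamma$. Also $b\to-\infty$, $|\eta-S|\le q$, and $\eta-S\to kY$ pointwise.

Put $T=\exp\{\gamma V+\sqrt kZ-(\gamma^2+k)/2\}$. The equation $E\mu(\eta)=\varepsilon$ gives $e^b\sim\varepsilon e^{-(\gamma^2+k)/2}$. Therefore

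$$\mu(S)/\varepsilon\to T,\qquad \mu(\eta)/\varepsilon\to e^{kY}T,$$

and both ratios are dominated by $Ce^{C(|V|+|Z|)}$. Since $ET^2=e^{\gamma^2+k}$ and $E_1T\to e^{\gamma^2}$,

$$E\mu(S)^2\sim E\mu(\eta)^2\sim\varepsilon ge^k,\qquad E_1\mu(S)\sim g,\qquad E_1\mu(\eta)\sim ge^k.$$

Expanding the squares gives the formulas for $\mathbb V_{\rm plug}$ and $\mathbb V_{\rm LOO}$. Next, $1-\alpha=E(wh)/Ew\sim kge^k$, which gives the formula for $\mathbb V_{\rm true}$.

Finally, let $\eta_1$ and $\eta_0$ be the values of $\eta$ at $Y=1$ and $Y=0$. Then

$$E\{r(Y-f)\}=E[f(1-f)\{1-\mu(\eta_1)+\mu(\eta_0)\}]=E\{f(1-f)\}\,\{1-g(e^k-1)+o(\varepsilon)\}.$$

Dividing by $\alpha E\{f(1-f)\}$ gives the formula for $B$. Both relations in (3) follow by substitution. ∎
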